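\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{mdframed}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\congest}{\textnormal{\textsc{Congest}}}
\newcommand{\local}{\textnormal{\textsc{Local}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\operatorname{OPT}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\hd}{\widehat d}
\newcommand{\dend}{d^{\mathrm{end}}}
\newcommand{\F}{\mathcal{F}}

\title{Joining While Asleep: Approximating Minimum Dominating Set\\ in Graphs of Small Codegree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ji, Pai, and Pemmaraju (2026) showed that \emph{Minimum Dominating Set (MDS)} has an $O(\log\Delta)$-approximation (in expectation) in the sleeping \congest{} model with $O(\log^2\Delta)$ rounds and $O(\log\Delta)$ awake complexity. Their algorithm wakes every node in each of about $\log\Delta$ greedy stages. In their example on which skipping stages fails, many pairs of nodes have $\Omega(\Delta)$ common neighbors. We ask whether large degrees alone keep nodes awake, or whether large \emph{codegrees} are needed.

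Suppose that any two distinct nodes have closed neighborhoods that share at most $\lambda$ nodes, and that the nodes know $\Delta$ and $\lambda$. We give an $O(\log\Delta)$-approximation (in expectation) with $O(\log^2\Delta)$ rounds and worst-case awake complexity $O(\log\lambda+(\log\log\Delta)^3)$. This is $o(\log\Delta)$ whenever $\lambda=\Delta^{o(1)}$. On graphs without $4$-cycles it is $O((\log\log\Delta)^3)$, although $\Omega(\log\Delta/\log\log\Delta)$ rounds are necessary there.

Our nodes can join the dominating set while asleep and find out later. Their neighbors make up for the missing announcements with signed estimators from lossy population recovery. A differential privacy argument shows that the estimates stay accurate although the same announcements are reused in many adaptive steps.
\end{abstract}

\noindent\textbf{Keywords:} minimum dominating set, sleeping CONGEST, awake complexity, codegree, population recovery

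\section{Introduction}

In the \emph{Minimum Dominating Set (MDS)} problem we are given a graph $G=(V,E)$ and seek a smallest set $D\subseteq V$ that meets every closed neighborhood $N^+(v)=\{v\}\cup N(v)$. Let $\Delta=\max_v|N^+(v)|$. Distributed versions of the greedy algorithm achieve an expected approximation ratio of $O(\log\Delta)$~\cite{JRS}, and $O(\log^2\Delta)$ rounds of the \congest{} model suffice for this~\cite{KMW06,GMRV}. Any such algorithm needs $\Omega(\log\Delta/\log\log\Delta)$ rounds, even in the \local{} model~\cite{KMW16}.

The \emph{sleeping} model of Chatterjee, Gmyr, and Pandurangan~\cite{CGP} measures energy by charging a node only for the rounds in which it is awake. Ji, Pai, and Pemmaraju~\cite{JPP} recently obtained an expected $O(\log\Delta)$-approximation to MDS in $O(\log^2\Delta)$ rounds with every node awake $O(\log\Delta)$ times. Independently, Ghaffari and Yeoh~\cite{GY} obtained an $\widetilde O(\log^2 n)$-approximation with $O(\log n\log\log n)$ awake rounds. The algorithms of~\cite{JPP} go below $\log\Delta$ awake rounds only by giving up the approximation ratio, and that paper asks whether this loss can be avoided.

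The difficulty is that the greedy algorithm has about $\log\Delta$ stages, and a node cannot tell in advance in which stage it will be needed. An example in~\cite[Appendix~B]{JPP} illustrates this. In almost every stage, a single ``controller'' joins the solution and dominates about half of the remaining neighbors of each ``core'' node, so the core nodes keep waking up in vain. The example relies on pairs of nodes with very many common neighbors. The classical round lower bounds, in contrast, hold on graphs in which two nodes share at most one neighbor. This contrast suggests the following question.

\begin{mdframed}
\textbf{Core Question:} Are large degrees enough to force a logarithmic number of awake rounds for approximating MDS, or must neighborhoods also have large overlaps?
\end{mdframed}

Small overlaps do not prevent the number of undominated neighbors of a node from halving in every stage. They only ensure that each such drop is the work of many nodes. We show that this is enough to let everyone sleep through most stages.

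\subsection{The Sleeping Model}

The network is the $n$-node graph $G$, and its nodes share a round counter. In each round a node is awake or asleep. An awake node may do arbitrary local computation, use private randomness, and send $O(\log n)$ bits to each neighbor. A message arrives only if its recipient is awake in that round. Before falling asleep, a node fixes the round in which it will next wake up. The \emph{awake complexity} is the largest number of rounds in which any one node is awake.

We say that $G$ has \emph{codegree at most $\lambda$}, where $\lambda\ge1$, if
\[
|N^+(u)\cap N^+(v)|\le\lambda\qquad\text{for all distinct }u,v\in V.
\]
Every graph has codegree at most $\Delta$. A graph with no $4$-cycle as a subgraph has codegree at most $3$. We assume that all nodes know $\Delta$ and $\lambda$.

\subsection{Our results}

Our main result replaces the degree by the codegree in the awake bound of~\cite{JPP}, up to an additive term that is polynomial in $\log\log\Delta$.

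\begin{theorem}\label{thm:main}
There is a randomized algorithm in the sleeping \congest{} model that, on graphs of codegree at most $\lambda$ and with $\Delta$ and $\lambda$ known to the nodes, computes an $O(\log\Delta)$-approximate dominating set in expectation. It runs in $O(\log^2\Delta)$ rounds and has awake complexity
\[
O\bigl(\log\lambda+(\log\log\Delta)^3\bigr).
\]
The output is always a dominating set, the round and awake bounds hold in every execution, and messages have $O((\log\log\Delta)^2)$ bits.
\end{theorem}

For $\lambda=\Delta$ these are the approximation, round, and awake bounds of~\cite{JPP}, whose algorithm needs only one-bit messages. For $\lambda=\Delta^{o(1)}$ we obtain the $o(\log\Delta)$ awake complexity asked for there. For $\lambda\le\operatorname{polylog}\Delta$ the awake complexity is $O((\log\log\Delta)^3)$. The result is asymptotic, and we have made no effort to reduce its large constants.

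Combining the theorem with a known round lower bound separates awake complexity from round complexity.

\begin{corollary}\label{cor:sep}
On graphs without $4$-cycles, with $\Delta$ known, an expected $O(\log\Delta)$-approximation to MDS can be computed in the sleeping \congest{} model in $O(\log^2\Delta)$ rounds with $O((\log\log\Delta)^3)$ awake complexity. Every \local{} algorithm for this task needs $\Omega(\log\Delta/\log\log\Delta)$ rounds.
\end{corollary}

Ji, Pai, and Pemmaraju also ask whether the indistinguishability technique of~\cite{KMW16} yields awake lower bounds. By Corollary~\ref{cor:sep}, an argument whose hard instances have girth at least $5$ cannot prove a bound of $\omega((\log\log\Delta)^3)$ for this task.

\subsection{Challenges and ideas}

\textbf{The starting point.} Like~\cite{JPP}, we build on the algorithm of Grunau, Mitrovi\'c, Rubinfeld, and Vakilian~\cite{GMRV}. The \emph{residual degree} of $v$ is the number of undominated nodes in $N^+(v)$. Stage $i$ has a threshold $T_i\approx\Delta/2^i$ and about $\log\Delta$ iterations. Nodes whose residual degree is above the threshold join $D$ with a probability that doubles from one iteration to the next. We borrow two ideas from~\cite{JPP}: a node makes only one attempt per stage, at an iteration sampled in advance, and residual degrees are estimated from randomly scheduled neighbors, called \emph{estimators}.

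\medskip\noindent
\textbf{Challenge 1: A node must be able to join while asleep.}
We group $b$ consecutive stages into a \emph{block}. A node that collects the messages of its estimators can replay its attempts and learn whether it has already joined. Each node does this in one random stage of the block, and reports the outcome. Thus a node that joined $s$ stages ago has reported with probability about $s/b$.

\medskip\noindent
\textbf{Challenge 2: Silence does not mean that a node is undominated.}
An estimator sees only a random subset of its dominators and must estimate whether it has none. This is the \emph{lossy population recovery} problem~\cite{DRWY,MS,DOS,PSW}. If each dominator is seen with probability $\rho$, there is a signed estimate with bias $\xi$ and magnitude $(1/\xi)^{O(1/\rho)}$. The nodes dominated $s$ stages ago can outnumber the current threshold by a factor of about $2^s$, so for them we need $\xi\approx2^{-s}$. But for them we also have $\rho\approx s/b$. The two effects cancel, and the magnitude is about $2^{O(b)}$ for every $s$. This lets us use blocks of $\Omega(\log(T_i/\lambda^2)/\log\log\Delta)$ stages.

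\medskip\noindent
\textbf{Challenge 3: The same reports are used many times.}
The reporting times influence who joins later, so they are not independent of the set they are supposed to sample. Comparing with an error-free execution is problematic, because a small error may be amplified in every iteration. We instead make the probability of joining a logistic function of the estimate. Small codegree then implies that the \emph{entire history} of the block reveals almost nothing about the reporting time of any one node. Accuracy follows as in the transfer theorems of adaptive data analysis~\cite{DFH,BNS,JLN}.

\medskip\noindent
\textbf{Challenge 4: The last stages have too few samples.}
Once the threshold is polylogarithmic in $\Delta$, the algorithm of~\cite{JPP} keeps everyone awake for $O(\log\Delta)$ rounds, which we cannot afford. We use crude estimates that never exceed the truth by more than a factor of $O(\log\Delta/\log\log\Delta)$. Only $O(\log\log\Delta)$ stages remain, so the total loss is $O(\log\Delta)$.

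\subsection{Other related work}

Maximal independent set has algorithms with $O(\log\log n)$ awake complexity~\cite{DMP,GP23}. Our wake schedule is the virtual binary tree schedule used in this line of work~\cite{BM,DMP,GP23} and in~\cite{JPP}. Estimating the progress of a greedy process from a sample of the nodes has precedents for matching and vertex cover, both in round compression~\cite{CLM,GGK} and in algorithms with constant node-averaged awake complexity~\cite{GP22}. There each constraint involves two nodes, so a sample contains many constraints in full. A domination constraint involves up to $\Delta$ nodes, which is why we need population recovery.

Gupta et al.~\cite{GLM} make greedy set cover differentially private with respect to the elements. They bound the privacy loss through the total selection probability around an element before it is covered. Lemmas~\ref{lem:load} and~\ref{lem:stable} use similar accounting. Here the protected data are the algorithm's own wake-up times, and privacy is only a tool in the analysis.

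\section{The \textsc{SoftMDS} algorithm}\label{sec:soft}

We first describe a greedy process that works with arbitrary estimates of residual degrees. Later sections supply the estimates and the wake schedules.

Logarithms are to base $2$. Let $\opt$ be the size of a minimum dominating set, and note that $n\le\Delta\cdot\opt$. If $\Delta$ is below a large absolute constant, we output $V$. We may therefore assume throughout that $L=\lceil\log\Delta\rceil$ is sufficiently large. Put
\[
\gamma=L^4,\qquad T_i=2^{L-i},\qquad q_k=\frac{2^{k-1}}{2^L-1}\quad(k\in[L]),\qquad
\varphi_i(a)=\frac{1}{1+e^{-\gamma(a/T_i-1)}}.
\]
The function $\ln\varphi_i$ is increasing, with slope at most $\gamma/T_i$. Also, $\varphi_i(a)\le e^{-\gamma/2}$ for $a\le T_i/2$, and $\varphi_i(a)\ge1-e^{-\gamma/2}$ for $a\ge3T_i/2$.

A \emph{step} is a pair $t=(i,k)$ of a stage and an iteration. Steps are ordered lexicographically, and $t-1$ is the step before $t$. There are at most $L^2$ steps. Let $D_t$ be the solution just before step $t$, and let $d_t(v)=|N^+(v)\setminus N^+(D_t)|$. We write $\dend_i(v)$ for the residual degree at the end of stage $i$. The \emph{history before $t$} records which nodes joined before $t$, and when.

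Algorithm~\ref{alg:soft} uses estimates $\hd_t(v)$. We require that they be determined by the history before $t$ and by \emph{auxiliary randomness} that is independent of all the variables $J_{v,i}$ and $Y_{v,i}$.

\begin{algorithm}[ht]
\caption{\textsc{SoftMDS}}\label{alg:soft}
\begin{algorithmic}[1]
\Require an estimation rule $\hd$; a set of stages that have a checkpoint.
\State $D\gets\emptyset$.
\For{$i=1,2,\dots$ as long as $T_i\ge L$} \Comment{stages}
  \If{stage $i$ has a \emph{checkpoint}}
    \State All nodes of residual degree greater than $4T_i$ join $D$.
  \EndIf
  \State Each $v$ independently draws $J_{v,i}$ with $\Pr[J_{v,i}=k]=q_k$, and a uniform $Y_{v,i}\in[0,1]$.
  \For{$k=1,\dots,L$} \Comment{iterations}
    \State Each $v\notin D$ with $J_{v,i}=k$ and $Y_{v,i}\le\varphi_i(\hd_{(i,k)}(v))$ is \emph{selected} and joins $D$.
  \EndFor
\EndFor
\State All undominated nodes join $D$.
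\end{algorithmic}
\end{algorithm}

Let $t=(i,k)$ and $v\notin D_t$. If $J_{v,i}=k$, we say that $v$ makes an \emph{attempt} at $t$, with \emph{acceptance probability} $\varphi_i(\hd_t(v))$. We say that $v$ is \emph{misled} at $t$ if $|\hd_t(v)-d_t(v)|>T_i/\gamma$. We say that $v$ \emph{jumps} at $t$ if $k\ge2$ and $\hd_t(v)>\hd_{t-1}(v)+2T_i/\gamma$. Finally, a node $v$ is \emph{unlucky} in stage $i$ if $Y_{v,i}>1-e^{-\gamma/2}$. Residual degrees never increase, and nodes of $D$ have residual degree $0$. Hence
\begin{align}
v\text{ jumps at }t&\ \Longrightarrow\ v\text{ is misled at }t-1\text{ or at }t,\label{eq:jump}\\
\dend_i(v)>2T_i&\ \Longrightarrow\ v\text{ is unlucky in stage }i\text{ or misled at some step of it}.\label{eq:resid}
\end{align}

\subsection{Approximation analysis}

Let $\F_t$ be the $\sigma$-field generated by the auxiliary randomness and the history before $t$. Let $\mu_t(z)$ be the expected number of nodes of $N^+(z)$ selected at step $t$, given $\F_t$.

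\begin{lemma}[One step]\label{lem:step}
Let $t=(i,k)$. Given $\F_t$, the pairs $(J_{v,i},Y_{v,i})$ of the nodes $v\notin D_t$ are independent. Such a node makes an attempt at $t$ with probability between $q_k$ and $2q_k$, and if it does, it is selected with probability $\varphi_i(\hd_t(v))$. Moreover, $\mu_t(z)\le4$ if $k=1$, and $\mu_t(z)\le30\mu_{t-1}(z)$ if $k\ge2$ and no node of $N^+(z)$ jumps at $t$.
\end{lemma}

\begin{proof}
Fix the auxiliary randomness and a possible history before $t$. These determine all estimates up to step $t$. The event that this history occurs is therefore an intersection, over the nodes, of events that each involve only one node's variables. This gives independence.

For $v\notin D_t$, the only condition on $(J_{v,i},Y_{v,i})$ is that $v$ was not selected earlier in stage $i$. This condition holds whenever $J_{v,i}\ge k$, and so it has probability at least $q_L>1/2$. The claims about attempts follow.

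If $k=1$, then $\mu_t(z)\le2q_1\Delta\le4$. If $k\ge2$ and $v$ does not jump, its selection probability is at most $2q_k\varphi_i(\hd_t(v))\le4e^2q_{k-1}\varphi_i(\hd_{t-1}(v))$. This is at most $30$ times its selection probability at step $t-1$.
\end{proof}

The next lemma adapts the first-cover argument of~\cite{GMRV,JPP} to our setting.

\begin{lemma}[Stage bound]\label{lem:cost}
Fix a stage $i$ and $\beta\ge1$. Suppose that for every node $v$ and every step $t$ of the stage, each of the following events has probability at most $\Delta^{-5}$:
\begin{enumerate}
\item[(a)] $v\notin D_t$, $\hd_t(v)>T_i/2$, and $d_t(v)<T_i/\beta$;
\item[(b)] $v$ jumps at $t$.
\end{enumerate}
Let $U_i$ be the set of nodes undominated at step $(i,1)$. Then the expected number of nodes selected in stage $i$ is $O(\beta)\cdot(\E|U_i|/T_i+\opt)$.
\end{lemma}

\begin{proof}
\textit{First-cover charge.} If $z$ is first dominated at a step of stage $i$, let $X_z$ be the number of nodes of $N^+(z)$ selected at that step. Otherwise let $X_z=0$. Index the steps of the stage by $k$, write $\mu_k$ for $\mu_{(i,k)}(z)$, and let $A_k$ be the event that $z$ is undominated just before step $k$. Since $\mu_k\le\Delta$ always, Lemma~\ref{lem:step} and (b) give
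\[
\E X_z=\sum_k\E[\mathbf 1_{A_k}\mu_k]\le4\Pr[A_1]+30\sum_{k\ge2}\E[\mathbf 1_{A_k}\mu_{k-1}]+L\Delta^{-3}.
\]
Given $\F_{k-1}$, no node of $N^+(z)$ is selected at step $k-1$ with probability at most $e^{-\mu_{k-1}}$. Using $xe^{-x}\le1-e^{-x}$, we get
\[
\E[\mathbf 1_{A_k}\mu_{k-1}\mid\F_{k-1}]\le\mathbf 1_{A_{k-1}}(1-e^{-\mu_{k-1}})\le\Pr[A_{k-1}\setminus A_k\mid\F_{k-1}].
\]
The events $A_{k-1}\setminus A_k$ are disjoint subsets of $A_1$. Hence $\E X_z\le34\Pr[z\in U_i]+L\Delta^{-3}$.

\textit{Counting selected nodes.} The sum $\sum_zX_z$ equals the sum of the residual degrees of the selected nodes at their steps of selection. So at most $(\beta/T_i)\sum_zX_z$ nodes are selected with residual degree at least $T_i/\beta$. Any other selected node satisfies (a) or has $Y_{v,i}\le e^{-\gamma/2}$. The expected number of these is at most $n(L\Delta^{-5}+e^{-\gamma/2})$. The lemma follows from $n\le\Delta\cdot\opt$.
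\end{proof}

\section{Awake-efficient blocks of stages}\label{sec:block}

A \emph{block} is a sequence of $b\ge1$ stages $i_0,\dots,i_0+b-1$, of which exactly the first has a checkpoint, such that
\begin{equation}\label{eq:block}
T\ge\lambda^2H^6,\qquad\text{where }T=T_{i_0+b-1}\text{ and }H=L^{70b}.
\end{equation}
In particular, $b\le L$ and $H\le T\le\Delta$. This section proves the following theorem.

\begin{theorem}\label{thm:block}
Suppose $G$ has codegree at most $\lambda$. There is an estimation rule under which a block can be executed in $O(bL)$ rounds, with $O(\log L)$ awake rounds per node and messages of $O(\log^2L)$ bits. Conditioned on any execution before the block, each node is misled at some step of the block with probability at most $\Delta^{-6}$.
\end{theorem}

Throughout the section we condition on the execution up to and including the checkpoint. ``Selected'' means selected within the block. Let $U$ be the set of nodes undominated just after the checkpoint. Then
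\begin{equation}\label{eq:deg}
|N^+(v)\cap U|\le4T_{i_0}=2^{b+1}T\qquad\text{for every }v.
\end{equation}

\subsection{Wake schedule via virtual binary trees}

We use the standard schedule~\cite{BM,DMP,GP23} in the following form. Time is divided into \emph{slots}. At a slot, a node may \emph{post} a message. It may also \emph{read}, that is, obtain everything that its neighbors posted at earlier slots.

\begin{lemma}\label{lem:vbt}
A sequence of $m\ge2$ slots can be implemented in $O(m)$ rounds so that each read and each post costs $O(\log m)$ awake rounds. A node must know at the outset the slots at which it will read, but it may decide at a slot whether and what to post. Each message consists of the sender's posts so far.
\end{lemma}

\begin{proof}
Pad $m$ to a power of two. Give each slot one round, and insert a round between any two consecutive slots. For every dyadic interval of at least two slots, call the round between its two halves its \emph{midpoint}. To read at slot $y$, wake at those midpoints of intervals containing $y$ that precede $y$. To post at $y$, broadcast at those that follow $y$. If $y<y'$, then the midpoint of the smallest dyadic interval containing both lies between them.
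\end{proof}

\subsection{Estimation from incomplete reports}

The next lemma is a version of the known bounds for lossy population recovery~\cite{MS,DOS,PSW}. We need the additional decay factor $2^{-j}$, so we include a proof.

\begin{lemma}\label{lem:g}
For all $\rho\in(0,1]$ and $\xi\in(0,1)$ there is a function $g:\{0,1,2,\dots\}\to\mathbb R$ such that
\[
g(0)=1,\qquad|g(j)|\le2^{-j}(4/\xi)^{2/\rho}\ \text{ for all }j,\qquad|\E\,g(\Bin(m,\rho))|\le\xi\ \text{ for all }m\ge1.
\]
\end{lemma}

\begin{proof}
Let $\mathcal L_m(x)=\sum_r\binom mr(-x)^r/r!$ be the Laguerre polynomial. We use the classical inequality $|\mathcal L_m(x)|\le e^{x/2}$ for $x\ge0$~\cite[(7.21.3)]{Sz}. Since $\E\binom{\Bin(m,p)}{r}=\binom mrp^r$ and $\int_0^\infty x^re^{-x}dx=r!$, we have, for $m\ge1$,
\[
\E\,\mathcal L_{\Bin(m,p)}(x)=\mathcal L_m(px)\qquad\text{and}\qquad\int_0^\infty\mathcal L_m(x)e^{-x}\,dx=0.
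\]
Put $p=\rho/(2-\rho)\ge\rho/2$ and $A=2\ln(4/\xi)$, and define
\[
g(j)=\frac{2^{-j}}{1-e^{-A}}\int_0^A\mathcal L_j(x/p)\,e^{-x}\,dx.
\]
Then $g(0)=1$ and $|g(j)|\le2^{-j}e^{A/(2p)}\le2^{-j}(4/\xi)^{2/\rho}$. Next, $2^{-j}\rho^j(1-\rho)^{m-j}=(1-\rho/2)^mp^j(1-p)^{m-j}$. For $m\ge1$ this gives
\[
|\E\,g(\Bin(m,\rho))|=\frac{(1-\rho/2)^m}{1-e^{-A}}\left|\int_0^A\mathcal L_m(x)e^{-x}dx\right|
\le2\left|\int_A^\infty\mathcal L_m(x)e^{-x}dx\right|\le4e^{-A/2}=\xi.\qedhere
\]
\end{proof}

\noindent\textbf{The estimation rule.} At the start of the block, each node $u$ draws a \emph{seed} $S_u=(\sigma_u,\tau_u)$. Here $\sigma_u$ is a uniform stage of the block, in which $u$ will report, and $\tau_u$ is an independent uniform step of the block, at which $u$ will be an estimator. The seeds are the auxiliary randomness of the block.

Consider a step $t=(i,k)$ and a node $u$ selected before $t$, in stage $j$. The \emph{class} of $u$ at $t$ is the least integer $c\ge0$ with $i-j<2^c$. There are at most $\log L+2$ possible classes. Put
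\[
\ell_c=\lceil2^{c-1}\rceil,\qquad\rho_c=\ell_c/b,\qquad\xi_c=2^{-2^c}L^{-6},
\]
and let $g_c$ be the function of Lemma~\ref{lem:g} for $\rho_c$ and $\xi_c$. We say that $u$ is \emph{observed} at $t$ if $j\le\sigma_u<j+\ell_c$. For $c=0$ this means $\sigma_u=j=i$. For $c\ge1$ we have $\ell_c\le i-j$, so all $\ell_c$ permitted values of $\sigma_u$ are stages of the block before stage $i$.

For $z\in U$, let $n_c$ be the number of nodes of class $c$ in $N^+(z)$ that are observed at $t$. Define
\[
Z_t(z)=\begin{cases}bL\prod_cg_c(n_c)&\text{if }\tau_z=t\text{ and }\sum_cn_c\le L^2,\\0&\text{otherwise,}\end{cases}
\qquad\qquad\hd_t(v)=\sum_{z\in N^+(v)\cap U}Z_t(z).
\]
These formulas make sense for any history before $t$ together with any vector of seeds. Algorithm~\ref{alg:block} implements the rule.

\begin{algorithm}[ht]
\caption{One block of \textsc{SoftMDS-Awake}}\label{alg:block}
\begin{algorithmic}[1]
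\State All nodes wake for $O(1)$ rounds, perform the checkpoint, and learn whether they are in $U$.
\State Each $v$ draws its seed and its variables $J_{v,i},Y_{v,i}$ for all stages of the block.
\For{each step $t=(i,k)$ of the block}
  \State \parbox[t]{0.9\linewidth}{\textbf{Slot 1:} each $z\in U$ with $\tau_z=t$ reads and computes the counts $n_c$. If $\sum_cn_c\le L^2$, it posts $t$ and the counts.\strut}
  \State \parbox[t]{0.9\linewidth}{\textbf{Slot 2:} each $u$ with $\sigma_u=i$ and $J_{u,i}=k$ reads and replays its attempts up to and including step $t$. If it was selected, it posts its stage of selection and $\sigma_u$.\strut}
\EndFor
\State \textbf{Final slot:} every node reads, replays its attempts, and learns whether it was selected.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:impl}
Algorithm~\ref{alg:block} computes the same selections as Algorithm~\ref{alg:soft} with the above rule, within the round, awake, and message bounds of Theorem~\ref{thm:block}.
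\end{lemma}

\begin{proof}
We argue by induction over the slots. Let $u$ be observed at step $t=(i,k)$ and selected in stage $j$. If its class is positive, then $j\le\sigma_u<i$. So $u$ posted in an earlier stage, after a replay that included its attempt in stage $j$. If its class is $0$, then $u$ posted at the step of its selection, which precedes $t$. An estimator for step $t$ thus holds the posts of all its observed neighbors, and can tell from a post whether its sender is observed. Its counts are therefore correct. A node that reads in Slot~2 of step $t$, or later, obtains all nonzero terms of its estimates up to step $t$. Its replay is therefore correct.

There are $2bL+1\le3L^2$ slots. Each node reads at most three times and posts at most twice. A post consists of $O(\log L)$ numbers of $O(\log L)$ bits each. Now apply Lemma~\ref{lem:vbt}.
\end{proof}

\subsection{Analysis}

We begin with what would happen if the seeds were independent of the history. Put $\Lambda=L^{55b}$.

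\begin{lemma}[Fresh seeds]\label{lem:fresh}
We always have $|Z_t(z)|\le\Lambda$. Fix a history before $t$ and a node $z\in U$, and evaluate $Z_t(z)$ on independent uniform seeds. If no node of $N^+(z)$ has been selected, then $\E Z_t(z)=1$. Otherwise $|\E Z_t(z)|\le\xi_c+1/\Delta$, where $c$ is the largest class of a selected node in $N^+(z)$.
\end{lemma}

\begin{proof}
Since $2/\rho_c\le4b\,2^{-c}$, we have
\[
\prod_c(4/\xi_c)^{2/\rho_c}\le\prod_c2^{4b}(4L^6)^{4b2^{-c}}\le2^{4b(\log L+2)}(4L^6)^{8b}\le L^{53b}.
\]
Thus $|\prod_cg_c(n_c)|\le2^{-\sum_cn_c}L^{53b}$, which gives $|Z_t(z)|\le\Lambda$. It also shows that the product has absolute value at most $2^{-L^2}\Delta\le1/\Delta$ when $\sum_cn_c>L^2$. The event $\tau_z=t$ has probability $1/(bL)$ and is independent of the counts. So $\E Z_t(z)$ is within $1/\Delta$ of $\E\prod_cg_c(n_c)$, and it equals $1$ if no node of $N^+(z)$ has been selected.

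If $N^+(z)$ contains $m_c$ selected nodes of class $c$, then the counts $n_c\sim\Bin(m_c,\rho_c)$ are independent. By Lemma~\ref{lem:g}, $\E g_c(n_c)=1$ if $m_c=0$, and $|\E g_c(n_c)|\le\xi_c<1$ otherwise.
\end{proof}

In the actual execution the history depends on the seeds. We handle this by induction over the steps. Let
\[
\psi_t=\max_v\Pr[v\text{ is misled at some step }t'\le t\text{ of the block}],
\]
with $\psi_{t-1}=0$ when $t$ is the first step of the block.

\subsubsection{Saturated estimators}

Call a selected node $u$ \emph{prompt} if $\sigma_u$ is the stage in which it was selected. A prompt node is observed at all later steps. Call $z$ \emph{saturated} at $t$ if at least $L^2+2$ prompt nodes of $N^+(z)$ were selected before $t$. In this case $Z_t(z)=0$. This remains true if we keep the history and change any one seed.

Put $M=L^7$. Call $z$ \emph{heavy} at $t$ if more than $M$ nodes of $N^+(z)$ were selected before $t$. The \emph{load} of $z$ at $t$ is the sum of the acceptance probabilities of the attempts made at $t$ by nodes of $N^+(z)$.

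\begin{lemma}\label{lem:load}
For every $z\in U$ and every step $t$ of the block:
\begin{enumerate}
\item[(a)] $\Pr[z\text{ is heavy and unsaturated at }t]\le e^{-L^5}$;
\item[(b)] $\Pr[z\text{ is unsaturated and has load greater than }L^8\text{ at }t]\le\Delta\psi_t+3e^{-L^5}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) No estimate depends on $\sigma_u$ until $u$ has been selected. In the analysis we may therefore draw $\sigma_u$ at the moment $u$ is selected. The first $M$ selected nodes of $N^+(z)$, with ties broken in a fixed order, are then prompt according to $M$ independent coins of bias $1/b\ge1/L$. By Lemma~\ref{lem:chernoff}(1), fewer than $L^2+2$ of these coins succeed with probability at most $e^{-L^6/8}\le e^{-L^5}$.

(b) By Lemma~\ref{lem:step}, given $\F_t$ the load is a sum of independent $[0,1]$-valued variables with total mean $\mu_t(z)$. By Lemma~\ref{lem:chernoff}(2), the probability that $\mu_t(z)\le120M$ and the load exceeds $L^8$ is at most $2^{-L^8}$.

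Suppose instead that $\mu_t(z)>120M$. By Lemma~\ref{lem:step} and~\eqref{eq:jump}, $t$ is not the first step of its stage, and either some node of $N^+(z)$ has been misled by step $t$, or $\mu_{t-1}(z)>4M$. The first alternative has probability at most $\Delta\psi_t$. By Lemma~\ref{lem:chernoff}(1), the probability that $\mu_{t-1}(z)>4M$ and at most $M$ nodes of $N^+(z)$ are selected at $t-1$ is at most $e^{-M}$. In the remaining case $z$ is heavy at $t$, and (a) applies.
\end{proof}

\subsubsection{The history hides each seed}

Let the \emph{transcript} $\Pi_t$ consist of all variables $J_{v,i}$ of the block together with the history before $t$. For a vector $s$ of seeds, write $P_s(\pi)=\Pr[\Pi_t=\pi\mid S=s]$. Let $S^{(u)}$ be obtained from $S$ by replacing $S_u$ with a fresh sample, independent of everything else.

\begin{lemma}[Stability]\label{lem:stable}
For every node $u$ and every step $t$ of the block,
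\[
\Pr\bigl[P_S(\Pi_t)>e^{1/H}P_{S^{(u)}}(\Pi_t)\bigr]\le\Delta^3(\psi_{t-1}+e^{-\gamma}).
\]
\end{lemma}

\begin{proof}
Fix the variables $J_{v,i}$ and two seed vectors $s,s'$ that differ only at $u$, and run the block with seeds $s$. Consider an attempt by $w$ at a step $t'<t$ of stage $i$. Let $\theta=\gamma(\hd_{t'}(w)/T_i-1)$, and let $\theta'$ be the same quantity evaluated on the same history with seeds $s'$. The outcome $y\in\{0,1\}$ of the attempt has probability $p_\theta(y)=e^{y\theta-A(\theta)}$, where $A(\theta)=\ln(1+e^\theta)$. The ratio $R=P_s(\Pi_t)/P_{s'}(\Pi_t)$ is the product of $p_\theta(y)/p_{\theta'}(y)$ over all attempts before $t$.

\textit{Which attempts are affected.} Call the attempt \emph{exposed} if some $z\in N^+(w)\cap N^+(u)\cap U$ is unsaturated at $t'$ under $s$. The seed of $u$ can change $Z_{t'}(z)$ only if $z\in N^+(u)$ and $z$ is unsaturated. So $\theta=\theta'$ unless the attempt is exposed. If $w\ne u$, at most $\lambda$ terms of $\hd_{t'}(w)$ change, by the codegree bound. If $w=u$, then $u$ has not yet been selected, so only the term $Z_{t'}(u)$ can change. In both cases
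\[
|\theta-\theta'|\le2\gamma\Lambda\lambda/T\le\eta,\qquad\text{where }\eta=H\lambda/T.
\]

\textit{The effect of one attempt.} Let $\alpha=L^5H$ and $x=\theta-\theta'$. By~\eqref{eq:block}, $\alpha\eta\le1$. Within distance $1$ of $\theta$ we have $A''\le A'\le e\,p_\theta(1)$. Taylor's theorem therefore gives
\begin{align*}
\ln\E_{y\sim p_\theta}\Bigl[\Bigl(\frac{p_\theta(y)}{p_{\theta'}(y)}\Bigr)^{\alpha}\Bigr]
&=A(\theta+\alpha x)-A(\theta)+\alpha\bigl(A(\theta-x)-A(\theta)\bigr)\\
&\le\tfrac e2(\alpha^2+\alpha)x^2\,p_\theta(1)\le3\alpha^2\eta^2p_\theta(1),
\end{align*}
because the linear terms cancel.

\textit{All attempts together.} Let $Q$ be the sum of the acceptance probabilities $p_\theta(1)$ of the exposed attempts before $t$. Revealing the outcomes one at a time, in order of their steps, we obtain $\E[R^\alpha e^{-3\alpha^2\eta^2Q}]\le1$. By~\eqref{eq:block}, $3\alpha^2\eta^2HT=3L^{10}H^5\lambda^2/T\le1$. Markov's inequality now yields
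\[
\Pr[R>e^{1/H}\text{ and }Q\le HT]\le e^{1-\alpha/H}=e^{1-L^5}.
\]
This bound still holds after averaging over the $J_{v,i}$, $s=S$, and $s'=S^{(u)}$.

\textit{Bounding $Q$.} The quantity $Q$ is at most the sum, over the steps $t'<t$, of the loads of the nodes of $N^+(u)\cap U$ that are unsaturated at $t'$. If each of these loads is at most $L^8$, then~\eqref{eq:deg} gives $Q\le L^2\cdot2^{b+1}T\cdot L^8\le HT$. By Lemma~\ref{lem:load}(b), it follows that $\Pr[Q>HT]\le\Delta L^2(\Delta\psi_{t-1}+3e^{-L^5})$. Adding the two bounds proves the lemma.
\end{proof}

\subsubsection{Correctness of estimation}

Stability lets us treat the seeds as if they were fresh. The next lemma is a variant of the transfer theorems for low-sensitivity queries~\cite{BNS,JLN}, and its proof uses the posterior viewpoint of~\cite{JLN}. We need a version in which the sensitivities depend on the transcript and stability holds only on average over the data.

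\begin{lemma}[Transfer]\label{lem:transfer}
Let $S$ be a vector of independent, finitely valued random variables, and let $\Pi$ be a finitely valued random variable. Define $P_s$ and $S^{(u)}$ as above. Let $\eps\in(0,1]$, and let $B$ be a set of coordinates such that $\Pr[P_S(\Pi)>e^\eps P_{S^{(u)}}(\Pi)]\le\delta$ for all $u\in B$.

For each $\pi$, let $f_\pi$ be a function of the coordinates in $B$ that changes by at most $\kappa_u(\pi)$ when coordinate $u$ changes. Suppose that $\sum_u\kappa_u(\pi)\le C_1$ and $\sum_u\kappa_u(\pi)^2\le C_2$, and put $\bar f_\pi=\E f_\pi(S)$. Then for all $y>0$,
\[
\Pr\bigl[|f_\Pi(S)-\bar f_\Pi|>3\eps C_1+y\bigr]\le2e^{-2y^2/C_2}+|B|\delta/\eps.
\]
\end{lemma}

\begin{proof}
Write $B=\{1,\dots,m\}$ and $p_u(\pi)=\Pr[\Pi=\pi\mid S_1,\dots,S_u]$. The hypothesis implies $\E\sum_\pi(P_S(\pi)-e^\eps P_{S^{(u)}}(\pi))_+\le\delta$. Given $S_1,\dots,S_u$, the means of $P_S(\pi)$ and $P_{S^{(u)}}(\pi)$ are $p_u(\pi)$ and $p_{u-1}(\pi)$. By Jensen's inequality,
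\begin{equation}\label{eq:hockey}
\E\sum_\pi\bigl(p_u(\pi)-e^\eps p_{u-1}(\pi)\bigr)_+\le\delta.
\end{equation}
Let $\mathcal G_u$ be the $\sigma$-field generated by $\Pi,S_1,\dots,S_u$. By Bayes' rule, the law of $S_u$ given $\mathcal G_{u-1}$ has density $p_u(\Pi)/p_{u-1}(\Pi)$ with respect to the prior law of $S_u$. Let $\zeta_u$ be the average of $(p_u(\Pi)/p_{u-1}(\Pi)-e^\eps)_+$ over the prior law of $S_u$, with $\Pi,S_1,\dots,S_{u-1}$ held fixed. The total variation distance between the two laws is at most $e^\eps-1+\zeta_u\le2\eps+\zeta_u$. By~\eqref{eq:hockey}, $\E\zeta_u\le\delta$. So, except with probability $m\delta/\eps$, all $m$ distances are at most $3\eps$.

Let $F_u$ be the average of $f_\Pi$ when the first $u$ coordinates are $S_1,\dots,S_u$ and the rest are fresh. Then $F_0=\bar f_\Pi$ and $F_m=f_\Pi(S)$. Given $\mathcal G_{u-1}$, the variable $F_u$ is a function of $S_u$ with values in an interval of length $\kappa_u(\Pi)$, and its average under the prior law is $F_{u-1}$. When all distances are at most $3\eps$, we therefore have $\sum_u|\E[F_u\mid\mathcal G_{u-1}]-F_{u-1}|\le3\eps C_1$. Finally, Lemma~\ref{lem:azuma}, applied conditionally on $\Pi$, shows that $|\sum_u(F_u-\E[F_u\mid\mathcal G_{u-1}])|>y$ with probability at most $2e^{-2y^2/C_2}$.
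\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
By Lemma~\ref{lem:impl}, it remains to bound $\psi_t$. Fix a node $w$ and a step $t=(i,k)$. For a value $\pi$ of $\Pi_t$ in which $w\in D_t$, put $f_\pi=0$. For any other value, let $f_\pi(s)$ be the sum of $Z_t(z)$, evaluated on $\pi$ and $s$, over the nodes $z\in N^+(w)\cap U$ that are not heavy at $t$. Note that $\pi$ determines which nodes are heavy. For $w\notin D_t$ we compare $\hd_t(w)$ with $d_t(w)$ in three steps.

\textit{Heavy estimators.} By Lemma~\ref{lem:load}(a), except with probability $\Delta e^{-L^5}$, every heavy node of $N^+(w)\cap U$ is saturated. In that case $\hd_t(w)=f_{\Pi_t}(S)$.

\textit{Concentration.} The term of $z$ in $f_\pi$ depends only on the seed of $z$ and on the seeds of the at most $M$ selected nodes of $N^+(z)$. Let $\kappa_u(\pi)$ be $2\Lambda$ times the number of terms that depend on the seed of $u$. This number is at most $\lambda$ for $u\ne w$. It is at most $1$ for $u=w$, because $w$ has not been selected. By~\eqref{eq:deg},
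\[
\sum_u\kappa_u(\pi)\le2\Lambda(M+1)2^{b+1}T\le\frac{HT}{12\gamma},\qquad
\sum_u\kappa_u(\pi)^2\le2\Lambda\lambda\cdot\frac{HT}{12\gamma}\le\lambda H^2T.
\]
Apply Lemmas~\ref{lem:stable} and~\ref{lem:transfer} with $\eps=1/H\ge1/\Delta$ and $y=T/(4\gamma)$, taking $B$ to be the at most $\Delta^2$ nodes within distance $2$ of $w$. By~\eqref{eq:block}, $2y^2/(\lambda H^2T)\ge H^4/(8\gamma^2)\ge L^5$. Hence, except with probability $2e^{-L^5}+\Delta^6(\psi_{t-1}+e^{-\gamma})$,
\[
|f_{\Pi_t}(S)-\bar f_{\Pi_t}|\le T/(2\gamma)\le T_i/(2\gamma).
\]

\textit{Bias.} Except with probability $\psi_{t-1}+Le^{-\gamma/2}$, the node $w$ is neither misled before $t$ nor unlucky in the block. In that case \eqref{eq:resid} and~\eqref{eq:deg} give $d_{(j,1)}(w)\le4T_j$ for all $i_0\le j\le i$. By Lemma~\ref{lem:fresh}, each undominated node of $N^+(w)$ contributes exactly $1$ to $\bar f_{\Pi_t}$. Now consider the nodes $z\in N^+(w)\cap U$ for which the largest class of a selected node in $N^+(z)$ is $c$. They were undominated at step $(j,1)$, where $j=\max\{i_0,i-2^c+1\}$. So there are at most $4T_j\le2^{2^c+1}T_i$ of them. By Lemma~\ref{lem:fresh},
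\[
|\bar f_{\Pi_t}-d_t(w)|\le1+\sum_c2^{2^c+1}T_i\,\xi_c\le1+2(\log L+2)L^{-6}T_i\le T_i/(2\gamma).
\]

\textit{The induction.} Outside the three exceptional events, $w$ is not misled at any step up to $t$. Adding their probabilities gives
\[
\psi_t+e^{-\gamma/2}\le\Delta^7\bigl(\psi_{t-1}+e^{-\gamma/2}\bigr).
\]
The block has at most $L^2$ steps, so $\psi_t\le\Delta^{7L^2}e^{-\gamma/2}\le e^{7L^3-L^4/2}\le\Delta^{-6}$ for every $t$.
\end{proof}

\section{Awake-efficient \textsc{SoftMDS}}\label{sec:full}

The complete algorithm divides the stages of Algorithm~\ref{alg:soft} into three phases, which depend only on $\Delta$ and $\lambda$. Each block and each phase uses fresh auxiliary randomness.

\subsection{Phase 1: blocks}

Starting from stage $1$, we repeatedly run the longest block permitted by~\eqref{eq:block}. The phase ends when not even $b=1$ is permitted, that is, when the next threshold is below $\lambda^2L^{420}$. It may be empty.

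\begin{lemma}\label{lem:phase1}
Phase 1 has $O(\log^2L)$ blocks, and so it costs $O(\log^3L)$ awake rounds per node.
\end{lemma}

\begin{proof}
For a block starting at stage $i_0$, let $x=1+\log(T_{i_0}/\lambda^2)\le L$. Condition~\eqref{eq:block} says that $b(420\log L+1)\le x$. So the block has $b=\lfloor x/(420\log L+1)\rfloor\ge1$ stages, and hence $b\ge x/(840\log L+2)$. The block lowers $x$ by $b$, and thus multiplies it by at most $1-1/(840\log L+2)$. The phase has ended once $x<1$, which happens within $O(\log^2L)$ blocks. The awake bound follows from Theorem~\ref{thm:block}.
\end{proof}

\subsection{Phase 2: one stage at a time}

Phase 2 consists of the remaining stages with $T_i\ge L^{17}$. There are $O(\log\lambda+\log L)$ of them, and each has a checkpoint. We follow the sampling phase of~\cite{JPP}, with sampling rates chosen to suit our analysis.

For each step $t$ of stage $i$, every node is \emph{drawn} independently with probability $p_i=L^{10}/T_i$. A node \emph{serves} only at the first step of the phase for which it is drawn. Let $B_t(v)$ be the number of nodes of $N^+(v)$ that serve at $t$ and are undominated at $t$. We set $\hd_t(v)=B_t(v)/p_i$.

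\begin{lemma}\label{lem:phase2}
Phase 2 can be executed with $O(L)$ rounds per stage, $O(\log\lambda+\log L)$ awake rounds per node in total, and messages of $O(\log L)$ bits. Each node is misled at some step of the phase with probability at most $\Delta^{-6}$.
\end{lemma}

\begin{proof}
\textit{Implementation.} All nodes wake for $O(1)$ rounds at each checkpoint and learn whether they are dominated. Within a stage we use Lemma~\ref{lem:vbt} with one slot per step. A serving node reads at its slot and, if it is undominated, broadcasts in the round of that slot. A node making an attempt is awake in that round, counts these broadcasts, and decides. It posts if it is selected. A node serves at most once and is selected at most once, so reads and posts cost it $O(\log L)$ awake rounds over the whole phase. The other costs are $O(1)$ per stage.

\textit{Accuracy.} Let $m_t$ be the number of nodes of $N^+(v)$ that are undominated at $t$ and served before $t$. Given the history and the draws before $t$, we have $B_t(v)\sim\Bin(d_t(v)-m_t,p_i)$. By the checkpoint, the mean is at most $4L^{10}$. By Lemma~\ref{lem:chernoff}(3), except with probability $2L^2e^{-L^2/48}\le\Delta^{-6}$, every $B_t(v)$ of the phase is within $L^6/2$ of its conditional mean. Suppose this holds. A node counted by $m_t$ was undominated when it served, so $m_t\le\sum_{t'<t}B_{t'}(v)\le5L^{12}\le T_i/(2\gamma)$. Therefore $|\hd_t(v)-d_t(v)|\le m_t+L^6/(2p_i)\le T_i/\gamma$.
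\end{proof}

\subsection{Phase 3: cleanup with one-sided estimates}

Phase 3 consists of the $O(\log L)$ stages with $L\le T_i<L^{17}$. Only the first of them has a checkpoint. After it, all residual degrees are at most $4L^{17}$.

Let $r=\lceil320\ln L\rceil$. For each step, every node is drawn independently with probability $r/L$. In each stage, a node serves at the first $6r$ steps for which it is drawn. With $B_t(v)$ defined as before, we set
\[
\hd_{(i,k)}(v)=\frac Lr\cdot\min_{k'\le k}B_{(i,k')}(v).
\]

\begin{lemma}\label{lem:phase3}
A stage $i$ of Phase 3 can be executed in $O(L)$ rounds, with $O(\log^2L)$ awake rounds per node and messages of $O(\log^2L)$ bits. It satisfies the hypotheses of Lemma~\ref{lem:cost} with $\beta=2L/r$, and $\E\,\dend_i(v)\le2T_i+1$ for every $v$.
\end{lemma}

\begin{proof}
\textit{Implementation.} The stage opens with a round in which all nodes wake and the members of $D$ announce themselves. We then use two slots per step. In the first, each serving node reads, and posts the step if it is undominated. In the second, each node making an attempt reads, decides, and posts if it is selected. A node reads and posts $O(r)$ times, so Lemma~\ref{lem:vbt} gives the stated bounds.

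\textit{Hypotheses of Lemma~\ref{lem:cost}.} The estimates do not increase within the stage, so no node jumps. Also $\hd_t(v)\le(L/r)d_t(v)$, so $\hd_t(v)>T_i/2$ implies $d_t(v)>T_i/\beta$.

\textit{Residual degrees.} Consider the following three events.
\begin{itemize}
\item Some node of $N^+(v)$ that is undominated at the start of the stage is drawn more than $6r$ times in the stage. By Lemma~\ref{lem:chernoff}(2), this has probability at most $4L^{17}2^{-6r}$.
\item At some step $t$ of the stage with $d_t(v)>2T_i$, fewer than $3rT_i/(2L)$ undominated nodes of $N^+(v)$ are drawn. The draws for $t$ are independent of the history before $t$, and the conditional mean is at least $2rT_i/L\ge2r$. By Lemma~\ref{lem:chernoff}(1), this event has probability at most $Le^{-r/16}\le L^{-19}$.
\item The node $v$ is unlucky in the stage. This has probability $e^{-\gamma/2}$.
\end{itemize}
Suppose that none of them occurs and that $\dend_i(v)>2T_i$. Then all estimates of $v$ in the stage are at least $3T_i/2$. So $v$ is selected, a contradiction. Hence $\Pr[\dend_i(v)>2T_i]\le2L^{-19}$, and the claim follows from $\dend_i(v)\le4L^{17}$.
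\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We run the three phases and then the last line of Algorithm~\ref{alg:soft}. That line takes one more round and ensures that the output is a dominating set.

\textit{Rounds and messages.} There are at most $L$ stages, and each accounts for $O(L)$ rounds. Messages have $O(\log^2L)$ bits.

\textit{Awake rounds.} By Lemmas~\ref{lem:phase1}, \ref{lem:phase2}, and~\ref{lem:phase3}, the three phases cost $O(\log^3L)$, $O(\log\lambda+\log L)$, and $O(\log^3L)$ awake rounds, in every execution.

\textit{Approximation.} Consider a stage $i$ of Phase 1 or 2. By Theorem~\ref{thm:block} and Lemma~\ref{lem:phase2}, a given node is misled during the stage with probability at most $\Delta^{-6}$. Together with~\eqref{eq:jump}, this shows that Lemma~\ref{lem:cost} applies with $\beta=4$. Together with~\eqref{eq:resid}, it gives
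\begin{equation}\label{eq:tail}
\Pr[\dend_i(v)>2T_i]\le\Delta^{-5}.
\end{equation}
With Lemma~\ref{lem:phase3}, we conclude that $\E\,\dend_i(v)\le2T_i+1$ in every stage of every phase. Summing over the nodes $v$ of a minimum dominating set, the expected number of undominated nodes after stage $i$ is at most $(2T_i+1)\opt$. Since also $n\le2T_1\opt$, we have $\E|U_i|\le5T_i\opt$ for all $i$.

By Lemma~\ref{lem:cost}, Phases 1 and 2 select $O(\opt)$ nodes per stage in expectation, for a total of $O(L)\cdot\opt$. Phase 3 selects $O(L/r)\cdot\opt$ nodes in expectation in each of its $O(\log L)$ stages, again for a total of $O(L)\cdot\opt$.

A checkpoint in stage $1$ adds no nodes. Every other checkpoint follows a stage of Phase 1 or 2, and $4T_{i+1}=2T_i$. So by~\eqref{eq:tail}, the checkpoints add at most $nL\Delta^{-5}\le\opt$ nodes in expectation. The last stage has threshold below $2L$, so the final line adds $O(L)\cdot\opt$ nodes in expectation. Altogether, $\E|D|=O(\log\Delta)\cdot\opt$.
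\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
The upper bound is Theorem~\ref{thm:main} with $\lambda=3$. For the lower bound, Kuhn, Moscibroda, and Wattenhofer~\cite{KMW16} show that an expected $\operatorname{polylog}(d)$-approximation to minimum vertex cover on graphs of maximum degree $d$ needs $\Omega(\log d/\log\log d)$ \local{} rounds. Dory, Ghaffari, and Ilchi~\cite{DGI} transfer this bound to MDS in sparse graphs. We give a version of their reduction, to record that it creates no $4$-cycles.

Let $G_0$ have maximum degree $d$, no isolated nodes, and vertex cover number $\nu$. Take $d$ copies of $G_0$ and subdivide every edge. For each node $v$ of $G_0$, add a hub adjacent to the $d$ copies of $v$. The resulting graph has $\Delta=d+2$ and can be simulated on $G_0$ with constant overhead. It is bipartite, with the copies of original nodes on one side, and any two of these have at most one common neighbor. So it has no $4$-cycle.

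The hubs and the copies of a minimum vertex cover form a dominating set of size at most $(d+1)\nu+d\nu\le3d\nu$. Conversely, let $D$ be a dominating set. Replacing each subdivision node in $D$ by one of its endpoints gives a vertex cover of each copy. The nodes of $G_0$ that lie in at least half of these covers form a vertex cover of size at most $2|D|/d$. Thus an $\alpha$-approximation to MDS gives a $6\alpha$-approximation to vertex cover.
\end{proof}

\section{Conclusions}

Large degrees alone do not force a logarithmic number of awake rounds for approximating MDS. When the codegree is at most $\lambda$, all but $O(\log\lambda+\log\log\Delta)$ of the greedy stages can be run in $O((\log\log\Delta)^2)$ blocks, and most nodes can learn of their own selection after the fact.

Theorem~\ref{thm:main} gives no improvement when $\lambda=\Delta^{\Omega(1)}$. The codegree bound enters the analysis only twice: to limit the effect of one seed on one estimate in Lemma~\ref{lem:stable}, and again in the proof of Theorem~\ref{thm:block}. It would be interesting to know whether excluding a fixed biclique such as $K_{3,3}$ is enough, since two nodes may then still share most of their neighbors. We also do not know how far the $(\log\log\Delta)^3$ term can be reduced while keeping $O(\log^2\Delta)$ rounds, or whether the result extends to weighted MDS.

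\begin{thebibliography}{99}
\small
\bibitem{BM} L.~Barenboim and T.~Maimon. Deterministic logarithmic completeness in the distributed sleeping model. DISC 2021.
\bibitem{BNS} R.~Bassily, K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer, and J.~Ullman. Algorithmic stability for adaptive data analysis. STOC 2016.
\bibitem{CGP} S.~Chatterjee, R.~Gmyr, and G.~Pandurangan. Sleeping is efficient: MIS in $O(1)$-rounds node-averaged awake complexity. PODC 2020.
\bibitem{CLM} A.~Czumaj, J.~{\L}\k{a}cki, A.~M\k{a}dry, S.~Mitrovi\'c, K.~Onak, and P.~Sankowski. Round compression for parallel matching algorithms. STOC 2018.
\bibitem{DOS} A.~De, R.~O'Donnell, and R.~Servedio. Sharp bounds for population recovery. \emph{Theory of Computing} 16, 2020.
\bibitem{DGI} M.~Dory, M.~Ghaffari, and S.~Ilchi. Near-optimal distributed dominating set in bounded arboricity graphs. PODC 2022. arXiv:2206.05174.
\bibitem{DMP} F.~Dufoulon, W.~K. Moses~Jr., and G.~Pandurangan. Distributed MIS in $O(\log\log n)$ awake complexity. PODC 2023.
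\bibitem{DRWY} Z.~Dvir, A.~Rao, A.~Wigderson, and A.~Yehudayoff. Restriction access. ITCS 2012.
\bibitem{DFH} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth. Preserving statistical validity in adaptive data analysis. STOC 2015.
\bibitem{GGK} M.~Ghaffari, T.~Gouleakis, C.~Konrad, S.~Mitrovi\'c, and R.~Rubinfeld. Improved massively parallel computation algorithms for MIS, matching, and vertex cover. PODC 2018.
\bibitem{GP22} M.~Ghaffari and J.~Portmann. Average awake complexity of MIS and matching. SPAA 2022. arXiv:2305.06120.
\bibitem{GP23} M.~Ghaffari and J.~Portmann. Distributed MIS with low energy and time complexities. PODC 2023.
\bibitem{GY} Ghaffari and Yeoh. Paper in SPAA 2026; results quoted from~\cite[Section~1.3]{JPP}.
\bibitem{GMRV} C.~Grunau, S.~Mitrovi\'c, R.~Rubinfeld, and A.~Vakilian. Improved local computation algorithm for set cover via sparsification. SODA 2020.
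\bibitem{GLM} A.~Gupta, K.~Ligett, F.~McSherry, A.~Roth, and K.~Talwar. Differentially private combinatorial optimization. SODA 2010. arXiv:0903.4510.
\bibitem{JPP} H.~Ji, S.~Pai, and S.~V. Pemmaraju. Approximating minimum dominating set with few awake rounds. arXiv:2608.19096, 2026.
\bibitem{JRS} L.~Jia, R.~Rajaraman, and T.~Suel. An efficient distributed algorithm for constructing small dominating sets. \emph{Distributed Computing} 15, 2002.
\bibitem{JLN} C.~Jung, K.~Ligett, S.~Neel, A.~Roth, S.~Sharifi-Malvajerdi, and M.~Shenfeld. A new analysis of differential privacy's generalization guarantees. ITCS 2020. arXiv:1909.03577.
\bibitem{KMW06} F.~Kuhn, T.~Moscibroda, and R.~Wattenhofer. The price of being near-sighted. SODA 2006.
\bibitem{KMW16} F.~Kuhn, T.~Moscibroda, and R.~Wattenhofer. Local computation: Lower and upper bounds. \emph{Journal of the ACM} 63(2), 2016.
\bibitem{McD} C.~McDiarmid. Concentration. In \emph{Probabilistic Methods for Algorithmic Discrete Mathematics}, Springer, 1998.
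\bibitem{MS} A.~Moitra and M.~Saks. A polynomial time algorithm for lossy population recovery. FOCS 2013.
\bibitem{PSW} Y.~Polyanskiy, A.~T. Suresh, and Y.~Wu. Sample complexity of population recovery. COLT 2017. arXiv:1702.05574.
\bibitem{Sz} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}, 4th edition. American Mathematical Society, 1975.
\end{thebibliography}

\appendix
\section{Concentration bounds}

The following inequalities are standard; see, for example,~\cite{McD}.

\begin{lemma}[Chernoff bounds]\label{lem:chernoff}
Let $X$ be a sum of independent $[0,1]$-valued random variables, with mean $\mu$.
\begin{enumerate}
\item For $\delta\in(0,1)$, $\Pr[X\le(1-\delta)\mu]\le e^{-\delta^2\mu/2}$.
\item For $y\ge6\mu$, $\Pr[X\ge y]\le2^{-y}$.
\item If $\mu\le m$ and $0<y\le m$, then $\Pr[|X-\mu|\ge y]\le2e^{-y^2/(3m)}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Azuma--Hoeffding]\label{lem:azuma}
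Let $X_1,\dots,X_m$ be a martingale difference sequence. Suppose that, given the past, each $X_u$ lies in an interval of length at most $\kappa_u$, where the $\kappa_u$ are constants. Then for all $y>0$,
\[
\Pr\Bigl[\Bigl|\sum_uX_u\Bigr|>y\Bigr]\le2\exp\Bigl(-2y^2\Big/\sum_u\kappa_u^2\Bigr).
\]
\end{lemma}

\end{document}
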